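# Sharp thresholds for compatible tours in the asymmetric and symmetric traveling salesman problems

Claude

*Autonomous unpublished manuscript*

**Abstract** Given a solution $x$ to the subtour relaxation of a Traveling Salesman Problem whose costs obey the triangle inequality, we ask which vertex sets a cheap tour can be required to visit consecutively. For the asymmetric problem, we prove that this can be required of every member of a laminar family, at a cost of $O_\varepsilon(1)$ times that of $x$, provided that $x$ enters each member with weight at most $4/3-\varepsilon$. For the symmetric problem, the same holds for cut values up to $3-\varepsilon$. Both thresholds are sharp: at $4/3$ and at $3$, the ratio can grow linearly with the number of vertices. We also prove that some tour costing $O(1)$ times as much as $x$ respects all tight sets, including crossing ones. Thus the compatible tour heuristic of Fortini, Letchford, Lodi and Wenger has a bounded worst-case ratio, even for asymmetric metric costs.

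**Keywords** Traveling salesman problem · Subtour relaxation · Integrality gap · Laminar families

**Mathematics Subject Classification** 90C27 · 90C35 · 90C59

## 1 Introduction

An instance of the *asymmetric traveling salesman problem* (ATSP) consists of a set $V$ of $n$ vertices and costs $c(a,b)\ge 0$. Throughout, the costs are *metric*, meaning that $c(a,a)=0$ and the triangle inequality holds. Let $x(A,B)$ be the total weight of the arcs from $A$ to $B$, and put $x^-(A)=x(V\setminus A,A)$. The *subtour relaxation* is

$$\begin{aligned}
\min\quad & c(x)=\sum_{a\ne b}c(a,b)\,x_{ab}\\
\text{s.t.}\quad & x^-(\{v\})=x^-(V\setminus\{v\})=1 && (v\in V)\\
& x^-(S)\ge 1 && (\emptyset\ne S\subsetneq V)\\
& x\ge 0 .
\end{aligned}$$

For the symmetric problem (STSP), the relaxation has edge variables $y\ge0$, with degree $2$ at each vertex and weight $y(\delta(S))\ge2$ on each cut. We identify $y$ with the point $x_{ab}=x_{ba}=y_{ab}/2$, which has the same cost.

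A set is *tight* if $x^-(S)=1$. A tour *respects* $S$ if it enters $S$ exactly once. Fortini et al. [5] called a tour *compatible* with $x$ if it respects every tight set. They proposed, as a heuristic for the STSP, to find the best tour compatible with an optimal $x$. They reported a lower bound of $5/3$ on its worst-case ratio, gave no upper bound, and asked for the true value. They also suggested branching on whether a set is respected.

Both suggestions raise the same question: how much of the cut structure of a fractional solution can be imposed on a tour? We answer it, up to constant factors, for laminar families and for the family of all tight sets. (A family is *laminar* if any two members are nested or disjoint.)

**Theorem 1** *For every $\varepsilon>0$ there is a constant $C(\varepsilon)$ with the following property. Let $c$ be metric, let $x$ be feasible for the subtour relaxation, and let $\mathcal L$ be a laminar family of nonempty proper subsets of $V$. Suppose that either*

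1. *$x^-(S)\le 4/3-\varepsilon$ for all $S\in\mathcal L$; or*
2. *$c$ is symmetric, and $x$ corresponds to a point $y$ with $y(\delta(S))\le 3-\varepsilon$ for all $S\in\mathcal L$.*

*Then some tour of cost at most $C(\varepsilon)\,c(x)$ respects every member of $\mathcal L$.*

**Theorem 2** *There is an absolute constant $C$ such that, for every metric ATSP instance and every feasible $x$, some tour compatible with $x$ costs at most $C\,c(x)$.*

**Theorem 3** *Both cases of Theorem 1 fail for $\varepsilon=0$. In each case there are instances in which every tour respecting $\mathcal L$ costs $\Omega(n)\,c(x)$.*

Svensson et al. [13] proved that the ATSP relaxation has a constant integrality gap; see also Traub and Vygen [14]. That is the case $\mathcal L=\emptyset$ of Theorem 1, and their tours may enter a tight set many times. Friggstad and Swamy [7], building on Köhne et al. [12], obtained a constant gap for paths with weakened cut constraints. We use their theorem as a tool. For spanning trees, Klein and Olver [11] and Blauth and Zenklusen [3] control the cost and the cuts of any laminar family, but lose a constant factor in the number of crossings. Here, each cut must be crossed the least possible number of times.

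Three ideas in the proof are adapted from earlier work. The distinction between reducible and irreducible sets follows [13], although our notion of reducibility is different. Chains of small $s$–$t$ cuts are used as in An et al. [1]. The use of a random spanning tree to locate a small cut is due to Karger [10].

Section 2 develops the structure of sets that are nearly tight. Section 3 proves Theorem 3. In Sect. 4 we show how to deal with arbitrarily many levels of a laminar family in one step, and in Sect. 5 we deduce Theorems 1 and 2. Open questions are collected in Sect. 6.

Two limitations should be noted. Our constants are very large, so we do not determine the exact ratio asked for in [5]. Also, the theorems concern the existence of cheap tours, and we do not analyse running times.

## 2 The structure of nearly tight sets

Write $X(A,B)=x(A,B)+x(B,A)$, so that $X(A,V\setminus A)=2x^-(A)$. Let

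$$w(A)=\sum_{a,b\in A}c(a,b)\,x_{ab}$$

be the fractional cost inside $A$. A set $U$ *splits* $A$ if both $A\cap U$ and $A\setminus U$ are nonempty.

### 2.1 Known results

We use Hoffman's circulation theorem and two standard facts (see [15]). They follow from max-flow min-cut and from the Tutte–Nash-Williams theorem, respectively.

- **Flow bound.** If $x(R,Q)\ge\gamma>0$ for every partition $(R,Q)$ of a set $I$ with $a\in R$ and $b\in Q$, then $c(a,b)\le w(I)/\gamma$.
- **Tree bound.** If every cut of a weighted undirected graph has weight at least $\gamma>0$, there is a random spanning tree containing each edge with probability at most $2/\gamma$ times its weight.

The next statement is the splitting-off theorem for Eulerian digraphs, after clearing denominators and discarding loops.

**Proposition 1** (Frank [6]; Jackson [9]) *Let $y$ be a nonnegative rational circulation and $K$ a set of nodes. There is a weighted family of walks, using each arc $e$ with total weight at most $y_e$, with the following properties. Each walk joins two distinct nodes of $K$ and has no interior node in $K$. Replacing each walk by one arc gives a circulation on $K$ with the same maximum flow values between nodes of $K$ as $y$.*

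We call this *splitting off to $K$*. For any $A$, the new inflow of $A\cap K$ is at most the old inflow of $A$, because every walk contributing to it enters $A$.

**Proposition 2** (Friggstad and Swamy [7, Theorem 1.3]) *There is an absolute constant $C_0$ with the following property. Let $K$ carry metric costs, and let $y$ be a nonnegative circulation on $K\cup\{\omega\}$ with flow $F$ through $\omega$. Suppose that every nonempty subset of $K$ has inflow at least $\rho$, where $F/2<\rho\le F$. Then $K$ has a Hamiltonian path costing at most $C_0F/(2\rho-F)$ times the cost of $y$ inside $K$.*

The theorem in [7] concerns unit flows from a source to a sink. To obtain this form, divide $y$ by $F$ and split $\omega$ into a source and a sink. Give cost zero to arcs leaving the source or entering the sink, and a common large cost to the other new arcs.

### 2.2 Hierarchies

We prove Theorems 1 and 2 together. Fix a rational $\varepsilon\in(0,1/10]$ and put $\eta=\varepsilon/100$. In the *asymmetric case*, let $h=4/3-\varepsilon$. In the *symmetric case*, in which both $c$ and $x$ are symmetric, let $h=3/2-\varepsilon$. From now on, all constants depend only on $\varepsilon$.

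**Definition 1** Fix a root $r\in V$. A *hierarchy* is a laminar family $\mathcal L$ of nonempty subsets of $V\setminus\{r\}$ that contains $V\setminus\{r\}$ and its singletons, and satisfies $x^-(S)\le h$ for all $S\in\mathcal L$. Some members may be designated as *necklaces*. The maximal members properly contained in a necklace are its *beads* $B_1,\dots,B_k$, where $k\ge3$, and every union $B_i\cup\dots\cup B_j$ must be tight.

A Hamiltonian path on $W\in\mathcal L$ is *admissible* if it visits consecutively each member of $\mathcal L$ inside $W$, and each union of consecutive beads of a necklace inside $W$. Let $\pi(W)$ be the least cost of such a path. A tour is admissible if deleting $r$ leaves an admissible path.

**Theorem 4** *Every hierarchy has an admissible tour of cost $O(c(x))$.*

Theorem 1 follows by complementing the sets that contain $r$, which preserves laminarity, and decreasing $\varepsilon$. For Theorem 2, we use the cactus or PQ-tree representation of minimum cuts [2,4], applied to the undirected weights $X$. It provides a hierarchy of tight sets in which every tight set avoiding $r$ is a member or a union of consecutive beads.

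We may assume that $x$ is rational, since the conditions imposed on it define a rational polytope, over which we can minimise the cost.

### 2.3 Critical cuts

For $U\subseteq W\in\mathcal L$, put

$$\kappa_W(U)=X(U,W\setminus U),\qquad \mu_W(U)=X(U,V\setminus W).$$

Note that $\mu_W(W)\le 2h<3$. If $U$ splits $W$, the subtour constraints give

$$\kappa_W(U)+\mu_W(U)\ge2,\qquad \kappa_W(U)+\mu_W(W\setminus U)\ge2, \tag{1}$$

and hence

$$\kappa_W(U)\ge 2-x^-(W)>1/2. \tag{2}$$

In a necklace $S$, tightness gives $X(B_i,B_{i+1})=1$ and $\mu_S(B_1)=\mu_S(B_k)=1$. No other weight crosses the boundary of a bead.

**Definition 2** A set $U\subset W$ that splits $W$ is a *critical cut* of $W$ if

$$\kappa_W(U)\le\kappa_W(U')+\mu_W(U\triangle U')+\eta\qquad\text{for all }U'\subseteq W .$$

The complement in $W$ of a critical cut is critical. By (2), the first bead of a necklace is a critical cut of that necklace.

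**Lemma 1** *Let $U\subset W$ split $W\in\mathcal L$.*

1. *If $U$ is critical, then $\kappa_W(U)\le x^-(W)+\eta$, and both $\mu_W(U)$ and $\mu_W(W\setminus U)$ are at least $1-\eta$.*
2. *If $U$ is critical and splits a member $S\subseteq W$ of $\mathcal L$, then $U\cap S$ is a critical cut of $S$.*
3. *If $U$ is not critical, then both $x(U,W\setminus U)$ and $x(W\setminus U,U)$ exceed $\eta/2$.*

*Proof* For the first part, take $U'=\emptyset$ and $U'=W$, and use (1).

For the second, let $U'\subseteq S$ and $D=(U\cap S)\triangle U'$. Then

$$-\mu_W(D)-\eta\le \kappa_W(U\triangle D)-\kappa_W(U)\le \kappa_S(U')-\kappa_S(U\cap S)+X(D,W\setminus S).$$

The claim follows because $\mu_S(D)=\mu_W(D)+X(D,W\setminus S)$.

For the third, let $d(U)=x(U,W\setminus U)-x(W\setminus U,U)$. By flow conservation, $d(U)=x(V\setminus W,U)-x(U,V\setminus W)$. So, for every $U'\subseteq W$,

$$|d(U)|\le|d(U')|+\mu_W(U\triangle U')\le\kappa_W(U')+\mu_W(U\triangle U').$$

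If one direction of the cut has weight at most $\eta/2$, then $\kappa_W(U)\le|d(U)|+\eta$, and $U$ is critical. □

A set may have many critical cuts, but we can guess how any one of them divides its boundary.

**Lemma 2** *There is a constant $p>0$ such that every $W\in\mathcal L$ has a random subset $\Lambda$ with*

$$\Pr[\mu_W(U\triangle\Lambda)\le\eta]\ge p\qquad\text{for each critical cut $U$ of $W$.}$$

*Proof* By (2) and the tree bound, $W$ has a random spanning tree with edge probabilities at most $4X$. Fix a critical cut $U$. As $\kappa_W(U)<2$, with probability at least $1/2$ the tree has at most 16 edges in this cut. In that event, a depth-first preorder of the vertices changes sides at most 32 times.

Cut the preorder greedily into maximal segments, each of which is a single vertex or has $\mu_W$-weight at most $\eta/32$. Two consecutive segments together weigh more than $\eta/32$, so there are at most $200/\eta$ segments. Put each segment into $\Lambda$ independently with probability $1/2$.

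With probability at least $2^{-200/\eta}$, the sets $\Lambda$ and $U$ agree on all segments that $U$ does not split. The split segments number at most 32, so they weigh at most $\eta$ in total. □

## 3 Two negative results

*Proof of Theorem 3* For the asymmetric case, let $V=\mathbb Z_{2k}\times\{1,2\}$, with $k\ge2$. Put weight $2/3$ on each arc from $(i,a)$ to $(i+1,a)$, and $1/3$ on each arc from $(i,a)$ to $(i,3-a)$. The degree equations hold. The undirected weights $X$ equal $2/3$ on each edge of a 3-edge-connected prism, so $x$ is feasible.

Let the cost from $(i,a)$ to $(i',a')$ be the residue of $i'-i$ in $\{0,\dots,2k-1\}$. These costs are metric, and $c(x)=8k/3$. For each even $i$, let $\mathcal L$ contain the two pairs $\{(i,a),(i+1,a)\}$ and their union. All these sets have inflow $4/3$.

A tour respecting the three sets visits one pair and then immediately the other. It therefore steps at least once from position $i+1$ to position $i$, at a cost of $2k-1$. Its total cost is at least $k(2k-1)$.

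For the symmetric case, arrange the vertices in three rows and $k$ columns. Put weight $1$ on the edges joining neighbours in a row, and $1/2$ on the edges inside the first and last columns. This is a well-known feasible point (see, e.g., [8]). Let edges within a row cost $0$ and all others cost $1$, so that the point costs $3$.

Number the vertices column by column, and let $\mathcal L$ consist of the sets $\{1,\dots,m\}$ with $3\le m\le 3k-3$. Each has cut value $3$. In a tour respecting $\mathcal L$, each vertex of an inner column is attached to an end of the path on the earlier vertices. An attachment of cost zero leaves the rows of the two ends unchanged, so the three attachments in a column cannot all cost zero. The tour therefore costs at least $k-2$. □

## 4 Opening many sets at once

Fix $W\in\mathcal L$ with $|W|\ge2$, and a subset $\Lambda\subseteq W$. A member $S\subseteq W$ of $\mathcal L$ is *open* if $W$ has a critical cut $U$, called a *core* of $S$, with

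$$\mu_W(U\triangle\Lambda)\le\eta,\qquad \kappa_W(U)-\kappa_S(U\cap S)\le\eta. \tag{3}$$

By (2), a core of $S$ splits $S$, so singletons are not open. Any member of $\mathcal L$ between an open set and $W$ is open.

If $W$ has a critical cut, its *pieces* are the maximal members of $\mathcal L$ inside $W$ that are not open. Otherwise, its pieces are the maximal members properly contained in $W$. In both cases the pieces partition $W$.

**Proposition 3** *There is a constant $C_1$ such that*

$$\pi(W)\le\sum_{Z\text{ a piece}}\pi(Z)+C_1\,w(W).$$

The point is that $C_1$ does not depend on the number of levels of open sets. The proof occupies the rest of this section.

For each piece $Z$, fix a cheapest admissible path, say from $u_Z$ to $v_Z$. For a union $Y$ of pieces, let $J(Y)$ be the minimum of $\sum_i c(v_{Z_i},u_{Z_{i+1}})$ over all orderings $Z_1,Z_2,\dots$ of its pieces.

If $W$ is its own only piece, there is nothing to prove. If $W$ has no critical cut, it is not a necklace, and it suffices to show that $J(W)=O(w(W))$. This is done in Subsects. 4.2 and 4.3. The main case is that $W$ is open.

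### 4.1 Slabs

Suppose that $W$ is open. Form a digraph $G$ on $W\cup\{s,t\}$ by keeping the arcs inside $W$ and redirecting its boundary arcs. The outer end of a boundary arc becomes $s$ if its inner end is in $\Lambda$, and becomes $t$ otherwise.

For $A\subseteq W$, an arc of $G$ is *forward* across $A$ if it leaves $A\cup\{s\}$, and *backward* if it enters that set. Let $\mathrm{fw}(A)$ and $\mathrm{bw}(A)$ be the corresponding weights, and let $g(A)$ be their sum. By conservation, $\nu=\mathrm{fw}(A)-\mathrm{bw}(A)$ does not depend on $A$. Complementing $\Lambda$ does not change the open sets, so we assume that $\nu\ge0$.

**Lemma 3** *There is a chain $\mathcal A$ of subsets of $W$, containing $\emptyset$ and $W$, whose successive differences, called* slabs, *have the following properties.*

1. *Every piece lies in one slab. Every open set, and every union of consecutive beads of an open necklace, is a union of consecutive slabs.*
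2. *Each $A\in\mathcal A$ satisfies $g(A)\le 2h-1+7\eta$ and $\mathrm{fw}(A)\le h+2\eta$.*
3. *In the asymmetric case, $c(a,b)\le w(W)/\eta$ whenever $a$ lies in an earlier slab than $b$.*

*Proof* For each open $S$, choose a core $U$, and put $U\setminus S$ and $U\cup S$ into $\mathcal A$. Taking $S=W$ gives $\emptyset$ and $W$.

Call an arc of $G$ *stray* if it crosses the cut of $U\cup\{s\}$ and does not lie inside $S$. By (3), the stray arcs weigh at most $2\eta$. An arc crossing both $U\setminus S$ and $U\cup S$ is stray, so

$$g(U\setminus S)+g(U\cup S)\le 2h+4\eta. \tag{4}$$

By Lemma 1, both $\mu_S(S\cap U)$ and $\mu_S(S\setminus U)$ are at least $1-\eta$. Apart from stray arcs, the arcs counted by the first cross $U\setminus S$, and those counted by the second cross $U\cup S$. Each term on the left of (4) is therefore at least $1-3\eta$, which gives the bound on $g$. The bound on $\mathrm{fw}$ follows from (4), since $2\,\mathrm{fw}(A)=g(A)+\nu$ and $\nu\le g(A')$ for every $A'$.

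Suppose that $S$ is a necklace. Then $\kappa_S(U\cap S)\le1+\eta$, so by (2) at most one bead is split by $U$. In particular, one end bead is not split. The two lower bounds on $\mu_S$ now show that, after reversing the beads if necessary,

$$\mu_S(B_1\setminus U)+\mu_S(B_k\cap U)\le\eta .$$

Add the *bead cuts* $(U\setminus S)\cup B_1\cup\dots\cup B_j$, for $1\le j<k$, to $\mathcal A$. Each is crossed by weight $1$ inside $S$, by stray arcs, and by further weight at most $\eta$. Thus it has $g\le1+3\eta$, and property 2 holds for all of $\mathcal A$.

In particular, $g(A)<2$ for all $A\in\mathcal A$. If $A,A'\in\mathcal A$ were not nested, we would have

$$g(A)+g(A')\ge 2x^-(A\setminus A')+2x^-(A'\setminus A)\ge4.$$

So $\mathcal A$ is a chain.

A piece is either disjoint from an open set $S$ or properly contained in it. In the first case the core of $S$ cannot split it, by (2) and (3). In the second case, it lies in one bead if $S$ is a necklace. Thus no member of $\mathcal A$ splits a piece, and property 1 follows.

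For property 3, note that $g(A)\le5/3$ for all $A\in\mathcal A$ in the asymmetric case. Let $(R,Q)$ be a partition of $W$ with $x(R,Q)<\eta$. Call $A\subseteq W$ *inverted* if $R\cap A$ and $Q\setminus A$ are both nonempty. By the flow bound, it suffices to show that no member of $\mathcal A$ is inverted.

If $A$ is inverted, then at least one unit leaves $R\cap A$ and at least one unit enters $Q\setminus A$. Hence, in $G$,

$$\mathrm{fw}(A)\ge 2-2\eta-x(R,s)-x(t,Q). \tag{5}$$

We have $x(R,s)\le \mathrm{bw}(\emptyset)$ and $x(t,Q)\le\mathrm{bw}(W)$, while $\nu+\mathrm{bw}(\emptyset)+\mathrm{bw}(W)=x^-(W)\le h$. So (5) gives

$$g(A)\ge4-2h-4\eta>4/3 .$$

Thus no bead cut is inverted. Nor is any core $U$, since $g(U)\le h+2\eta<4/3$.

Suppose that $A=U\cup S$ is inverted. Since $U$ is not, $R\cap U=\emptyset$, and so $x(R,s)\le\eta$ by (3). Now (5) gives $g(A)+g(W)\ge4-6\eta$, which is impossible. Likewise, if $A=U\setminus S$ is inverted, then $Q\subseteq U$ and $x(t,Q)\le\eta$. This gives $g(A)+g(\emptyset)\ge4-6\eta$, which is again impossible. □

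Let the slabs be $Y_1,\dots,Y_m$, in order. Define the *price* of $Y_i$ as

$$J(Y_i)+\max\{c(a,b):a\in Y_i,\ b\in Y_{i+1}\},$$

omitting the second term when $i=m$. By property 1, concatenating the paths of the pieces, slab by slab, gives an admissible path on $W$. It remains to show that the prices sum to $O(w(W))$.

### 4.2 The symmetric case

Let $I$ be one slab or the union of two consecutive slabs. By property 2, $X(I,V\setminus I)\le4-2\varepsilon$. As in (2), every cut inside $I$ then has $X$-weight at least $\varepsilon$.

By the tree bound, a slab $Y$ has a spanning tree of cost at most $2w(Y)/\varepsilon$. Doubling and shortcutting it gives an order of the vertices $u_Z$. Also, $c(v_Z,u_Z)\le4w(Z)$ by (2) and the flow bound. Hence

$$J(Y)\le(4/\varepsilon+4)\,w(Y).$$

The same argument bounds $J(W)$ when $W$ has no critical cut. Finally, the flow bound shows that the second term in the price of $Y_i$ is at most $2w(Y_i\cup Y_{i+1})/\varepsilon$. Summing over the slabs proves Proposition 3 in the symmetric case.

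### 4.3 The asymmetric case

Here a slab need not be strongly connected, and joining its pieces may require arcs far away from it. We first give a sufficient condition for joining them cheaply.

**Lemma 4** *Let $P,Y,N$ be disjoint subsets of $W$, where $Y$ is a union of pieces, and let $\Delta\ge0$. Suppose that*

- *$c(a,b)\le\Delta$ for all $(a,b)$ in $P\times Y$, $Y\times N$ or $P\times N$;*
- *$x^-(Y)\le2$ and $x(V\setminus(Y\cup N),Y)\le h+3\eta$.*

*Then $J(Y')=O(\Delta+w(P\cup Y\cup N))$ for every union of pieces $Y'\subseteq Y$.*

*Proof* Put $F=h+3\eta$. We build a circulation on $Y\cup\{\sigma,\tau,\omega\}$, allowing parallel arcs. Arcs inside $Y$ keep their weights and costs. Boundary arcs keep their weights and are redirected as follows.

- Arcs from $Y$ to $P$ now end at $\sigma$, and arcs from $N$ to $Y$ now start at $\tau$. They keep their costs.
- All other arcs entering $Y$ now start at $\sigma$, and all other arcs leaving $Y$ now end at $\tau$. They cost $\Delta$.

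Add arcs $(\omega,\sigma)$ and $(\tau,\omega)$ of weight $F$ and cost zero. Add an arc $(\sigma,\tau)$ of cost $\Delta$ and weight $F+x(Y,P)-x(V\setminus(Y\cup N),Y)\ge0$.

The result is a circulation of cost at most $E=w(P\cup Y\cup N)+8\Delta$. Every node set meeting $Y$ and avoiding $\omega$ has inflow at least $1$. By the first hypothesis, a walk from $a\in Y$ to $b\in Y$ that avoids $\omega$ costs at least $c(a,b)$.

Split off to $\omega$ and the vertices $u_Z,v_Z$ with $Z\subseteq Y'$, obtaining $y$. The arcs of $y$ not incident with $\omega$ have total $c$-cost at most $E$. Each remaining vertex has inflow at least $1$, and $\{u_Z,v_Z\}$ has inflow at most $x^-(Z)\le h$. So, if $u_Z\ne v_Z$,

$$y(u_Z,v_Z)+y(v_Z,u_Z)\ge2-h .$$

We now give each piece $Z\subseteq Y'$ a representative node and an exit vertex $e_Z$.

- If $u_Z=v_Z$ or $y(v_Z,u_Z)\ge\eta$, both are $u_Z$.
- Otherwise, $y(u_Z,v_Z)\ge\rho:=2-h-\eta$. Subdivide this arc, placing its whole cost on the first half. The new node is the representative, and $e_Z=v_Z$.

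These choices ensure that $\sum_Z c(v_Z,e_Z)\le E/\eta$, and that the maximum flow from $\omega$ to each representative is at least $\rho$.

For $Z\ne Z'$, set $c'(Z,Z')=c(e_Z,u_{Z'})+c(u_{Z'},e_{Z'})$. These costs satisfy the triangle inequality. A walk between the two representatives that avoids $\omega$ costs at least $c'(Z,Z')$.

Split off again, to $\omega$ and the representatives. The flow through $\omega$ lies between $\rho$ and $F$, and

$$2\rho-F=3\varepsilon-5\eta\ge\varepsilon .$$

Proposition 2 gives an order of the pieces of $c'$-cost $O(E)$. The lemma follows, since $c(v_Z,u_{Z'})\le c(v_Z,e_Z)+c'(Z,Z')$. □

Taking $Y=W$, $P=N=\emptyset$ and $\Delta=0$ shows that $J(Y')=O(w(W))$ for every union of pieces $Y'$. This settles the case in which $W$ has no critical cut. When $W$ is open, together with property 3 of Lemma 3, it shows that

$$\text{each slab has price }O(w(W)). \tag{6}$$

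We can afford (6) for a constant number of slabs. The others will be paid for locally. Recall that each $A\in\mathcal A$ has $g(A)\le5/3$, and therefore $\mathrm{bw}(A)\le5/6$.

An *interval* is a nonempty union of consecutive slabs. Place $s$ before all slabs and $t$ after them. An arc of $G$ *passes over* an interval $I$ if it has one end before $I$ and the other after it. Let $\mathrm{ov}(I)\le5/3$ be the weight of these arcs.

Divide an interval $I$ into *blocks* $I_1,\dots,I_k$ from left to right. Each block is the shortest initial interval of the remainder with $\mathrm{ov}(I_l)<\mathrm{ov}(I)+\eta$. If there is none, the whole remainder is the last block. This has two consequences:

- (a) For $l<k$, the arcs that pass over $I_l$ and have an end in $I$ weigh less than $\eta$.
- (b) Deleting the last slab of a block leaves either nothing or an interval $I'$ with $\mathrm{ov}(I')\ge\mathrm{ov}(I)+\eta$.

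**Lemma 5** *Let $8\le l\le k-8$ and $H=I_{l-7}\cup\dots\cup I_{l+7}$. Every slab in $I_l$ has price $O(w(H))$.*

*Proof* Let $(R,Q)$ be a partition of $H$ with $x(R,Q)<\eta$. Call an interval in $H$ *mixed* if it meets both $R$ and $Q$. We first show that at most five blocks are mixed.

For $A\in\mathcal A$, consider the arcs crossing $A$. Let $\alpha(A)$ be the weight of the forward arcs with head in $Q$ and the backward arcs with tail in $R$. Let $\beta(A)$ be the weight of the forward arcs with tail in $R$ and the backward arcs with head in $Q$. Only arcs from $R$ to $Q$ are counted in both, so

$$\alpha(A)+\beta(A)\le5/3+\eta .$$

Suppose that $A\subset A'$ and that $D=A'\setminus A$ is mixed. Counting the inflow of $Q\cap D$ and the outflow of $R\cap D$ gives $\alpha(A)+\beta(A')\ge2-2\eta$. Hence

$$\alpha(A')\le\alpha(A)-1/3+3\eta .$$

With six mixed blocks, we could divide $H$ into six mixed intervals, and $\alpha$ would fall by at least $2-18\eta$. This is impossible, as $0\le\alpha\le5/3$.

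There are therefore unmixed blocks $I'$ among $I_{l-7},\dots,I_{l-2}$ and $I''$ among $I_{l+2},\dots,I_{l+7}$. Let $M$ be the interval strictly between them. By (a), the arcs between $M$ and nodes outside $I'\cup M\cup I''$ weigh less than $2\eta$.

Suppose that some $a\in R\cap M$ lies in an earlier slab than some $b\in Q\cap M$. Choose $A\in\mathcal A$ containing $a$ but not $b$. We distinguish three cases.

1. If $I''\subseteq Q$, then at least $1-3\eta$ of the outflow of $R\cap M$ goes to $I'$. This contradicts $\mathrm{bw}\le5/6$.
2. If $I'\subseteq R$, then at least $1-3\eta$ of the inflow of $Q\cap M$ comes from $I''$. This gives the same contradiction.
3. If $I'\subseteq Q$ and $I''\subseteq R$, then $R\cap M\cap A$ sends at least $1-3\eta$ forward across $A$. Also, $(Q\cap M)\setminus A$ receives at least $1-3\eta$ from $Q\cap A$. Thus $\mathrm{fw}(A)\ge2-6\eta$, again a contradiction.

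So no such pair $a,b$ exists. Whatever the partition, $M$ contains $I_{l-1}\cup I_l\cup I_{l+1}$. By the flow bound, $c(a,b)\le\Delta:=w(H)/\eta$ whenever $a$ and $b$ lie in these three blocks and $a$ is in an earlier slab than $b$.

Let $Y$ be a slab in $I_l$, and let $P$ and $N$ be the parts of the three blocks before and after $Y$. An arc entering $Y$ from outside $N$ is either forward across the left boundary of $Y$ or passes over $I_{l+1}$. By Lemma 3 and (a), these arcs weigh at most $h+3\eta$. Lemma 4 now gives $J(Y)=O(w(H))$. The second term of the price is at most $\Delta$. □

We finish by proving the following claim by induction on $q$.

*If $\mathrm{ov}(I)\ge2-q\eta$, then all but at most $n_q$ slabs of $I$ have total price at most $D_q\,w(I)$, where $n_q$ and $D_q$ depend only on $q$ and $\varepsilon$.*

For $q=0$ there is no such interval, so take $n_0=D_0=0$. For $q>0$, by (b), the induction hypothesis applies to each block with its last slab deleted. This costs at most $D_{q-1}w(I)$ in total, and leaves at most $n_{q-1}+1$ unpaid slabs per block.

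Lemma 5 pays for these slabs in all but at most 15 blocks. Each arc lies in at most 15 of the sets $H$, so the extra payment is $O((n_{q-1}+1)\,w(I))$. This proves the claim, with $n_q=15(n_{q-1}+1)$.

Apply the claim with $I=W$ and $q=\lceil2/\eta\rceil$, and use (6) for the remaining slabs. This completes the proof of Proposition 3. □

## 5 Constructing the tour

For $W\in\mathcal L$ with $|W|\ge2$, let $\mathcal D(W)$ consist of the maximal members of $\mathcal L$ that are properly contained in $W$ and are split by no critical cut of $W$. This is a partition of $W$ into at least two parts. Put $\mathcal D(\{v\})=\{\{v\}\}$, and let $\mathcal D^j(W)$ be the partition obtained by applying $\mathcal D$ to every part $j$ times.

**Definition 3** A set $W\in\mathcal L$ is *reducible* if $\sum_{Z\in\mathcal D^6(W)}w(Z)>w(W)/2$.

A reducible set has at least three vertices. The construction has three phases. We find a cheap path on a minimal reducible set, shrink the set while saving a fixed fraction of its fractional cost, and insert the path into a tour of the smaller instance.

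### 5.1 Phase 1: finding a path

Start with the partition $\{W\}$. In a *round*, we draw a set $\Lambda$ from Lemma 2 independently for each non-singleton part, and replace that part by its pieces. By Proposition 3, after $q$ rounds we always have

$$\pi(W)\le\sum_{Z\text{ a part}}\pi(Z)+q\,C_1w(W). \tag{7}$$

Put $T=\lceil2/\eta\rceil$.

**Lemma 6** *If $a$ and $b$ lie in different members of $\mathcal D^j(W)$, then after $jT$ rounds they lie in different parts with probability at least $p^{jT}$.*

*Proof* Suppose that $a$ and $b$ currently share a part contained in $Z\in\mathcal L$. We show that, with probability at least $p^T$, after $T$ more rounds they are separated or share a part contained in a member of $\mathcal D(Z)$. Applying this $j$ times proves the lemma.

Let $S\subseteq Z$ be the smallest member of $\mathcal L$ that contains $a$ and $b$ and is not contained in a member of $\mathcal D(Z)$. By laminarity, it suffices that no part should contain $S$. If $Z$ has no critical cut, then $S=Z$ and one round is enough.

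Otherwise, some critical cut $U$ of $Z$ splits $S$. While a part $W'$ contains $S$, the set $U\cap W'$ is critical in $W'$, by Lemma 1. With probability at least $p$, the set $\Lambda$ drawn for $W'$ satisfies the first condition of (3) for this cut. If a piece $Z'$ still contains $S$ in that event, then, as $Z'$ is not open,

$$\kappa_{Z'}(U\cap Z')<\kappa_{W'}(U\cap W')-\eta .$$

These values lie between $0$ and $2$, so this cannot happen $T$ times. □

**Lemma 7** *There is a constant $C_2$ such that $\pi(W)\le C_2w(W)$ whenever no member of $\mathcal L$ properly contained in $W$ is reducible.*

*Proof* If $|W|\ge2$, we can always apply Proposition 3 with pieces properly contained in $W$, by taking $\Lambda$ to be a critical cut when there is one.

First suppose that $W$ is not reducible either. We prove that $\pi(W)\le C'w(W)$, where $C'=12TC_1/p^{6T}$, by induction on $|W|$. Singletons are trivial, and the case $w(W)=0$ follows from the opening remark and induction.

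Otherwise, the arcs between different members of $\mathcal D^6(W)$ carry at least half of $w(W)$. By Lemma 6 and linearity of expectation, some outcome of $6T$ rounds has

$$\sum_{Z\text{ a part}}w(Z)\le(1-p^{6T}/2)\,w(W).$$

Its parts are proper subsets of $W$. So (7) and induction give $\pi(W)\le C'w(W)$.

If $W$ is reducible, one application of Proposition 3 with proper pieces gives the result, with $C_2=C'+C_1$. □

### 5.2 Phase 2: shrinking a reducible set

**Lemma 8** *Let $W$ be reducible and let $u,v\in W$. There are vertices $u',v'\in W$, possibly equal, and a rational feasible point $x'$ on $V'=(V\setminus W)\cup\{u',v'\}$, such that*

1. *$c(u',u)$ and $c(v,v')$ are at most $2w(W)/\eta$;*
2. *$(x')^-(A\cap V')\le x^-(A)$ for all $A\subseteq V$;*
3. *$c(x')\le c(x)-\eta^2w(W)/48$.*

*In the symmetric case, $x'$ can be taken symmetric.*

*Proof* Start at the member of $\mathcal D(W)$ containing $u$. Three times, pass from the current set $Z$ to a member of $\mathcal D(Z)$ with the smallest value of $w$. We reach a member of $\mathcal D^4(W)$ of fractional cost at most $w(W)/8$. Choose $u'$ in it, and choose $v'$ in the same way from $v$.

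No critical cut of $W$ separates $u$ from $u'$, or $v$ from $v'$. Lemma 1 and the flow bound give the first assertion.

Call $Z\in\mathcal D^4(W)$ *free* if it contains neither $u'$ nor $v'$. The members of $\mathcal D^6(W)$ inside free sets have total fractional cost at least $w(W)/4$.

Let $Z$ be free and let $Z'\in\mathcal D(Z)$. We claim that there is a circulation $z$ inside $Z'$ with $0\le z\le x$, and with $z\ge\eta x/4$ on the arcs inside members of $\mathcal D(Z')$. We check Hoffman's condition for $U\subseteq Z'$. It is trivial unless $U$ splits a member of $\mathcal D(Z')$. In that case $U$ is not critical, so $x(Z'\setminus U,U)>\eta/2$, and

$$\frac\eta4\,x(U,Z'\setminus U)\le\frac\eta4\big(x(Z'\setminus U,U)+h\big)\le x(Z'\setminus U,U).$$

This proves the claim. Let $z$ now be the sum of all these circulations, and put $y=x-\eta z/3$. Then $y\ge(1-\eta/3)x$ and

$$c(y)\le c(x)-\eta^2w(W)/48 .$$

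Next we show that $y^-(A)\ge1$ whenever $A$ splits $V'$. We may assume that $A$ minimises $y^-(A)$ among sets with the same intersection with $V'$. Suppose that $A$ splits some $Z'\in\mathcal D(Z)$, where $Z$ is free. Put $U=A\cap Z$, and let $\kappa^y_Z$ denote $\kappa_Z$ computed with $y$. Since $Z$ avoids $V'$, minimality gives

$$\kappa^y_Z(U)\le\kappa_Z(U')+\mu_Z(U\triangle U')\qquad(U'\subseteq Z).$$

Taking $U'=\emptyset$ and $U'=Z$ shows that $\kappa^y_Z(U)\le h$. Hence $\kappa_Z(U)\le2$, and so $\kappa_Z(U)\le\kappa_Z^y(U)+\eta$. Thus $U$ is a critical cut of $Z$ that splits $Z'$, a contradiction. It follows that no arc of $z$ crosses the cut of $A$, and $y^-(A)=x^-(A)\ge1$.

Split off $y$ to $V'$, obtaining $x'$. Proposition 1 gives the subtour constraints and the second assertion, which together imply the degree equations. The triangle inequality gives the third assertion. In the symmetric case, average $x'$ with its reversal. This changes neither its cost nor any inflow. □

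### 5.3 Phase 3: inserting the path

*Proof of Theorem 4* For a tour $\Gamma$, let $c^*(\Gamma)$ be its cost when every arc $(a,b)$ with $\{a,b\}\in\mathcal L$ is counted twice. We prove by induction on $|V|$ that some admissible tour has $c^*(\Gamma)\le C\,c(x)$, where

$$C=48\,(2C_2+4/\eta)/\eta^2 .$$

If no set is reducible, Lemma 7 gives an admissible path on $V\setminus\{r\}$ of cost at most $C_2c(x)$. By the flow bound, each of the two arcs closing it through $r$ costs at most $c(x)$. Thus $c^*(\Gamma)\le(2C_2+2)c(x)$.

Otherwise, let $W$ be a minimal reducible set. Take an admissible path on $W$, from $u$ to $v$, of cost at most $C_2w(W)$, and apply Lemma 8. Form $\mathcal L'$ by deleting the members properly contained in $W$, intersecting the others with $V'$, and adding $\{u'\}$ and $\{v'\}$. Retain the necklaces not contained in $W$. By the second assertion of Lemma 8, inflows do not increase, so unions of consecutive beads remain tight. Hence $\mathcal L'$ is a hierarchy for $x'$.

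By induction, it has an admissible tour $\Gamma'$ with $c^*(\Gamma')\le C\,c(x')$. This tour visits $\{u',v'\}$ consecutively, say between $a$ and $b$. Replace that visit by the path on $W$. The resulting tour $\Gamma$ is admissible.

If $u'=v'$, or $u'$ comes first in $\Gamma'$, then

$$c(a,u)+c(v,b)\le c(a,u')+c(v',b)+4w(W)/\eta .$$

If $v'$ comes first, then

$$c(a,u)+c(v,b)\le c(a,v')+2c(v',u')+c(u',b)+4w(W)/\eta ,$$

and the arc $(v',u')$ is counted twice in $c^*(\Gamma')$.

By laminarity, neither $\{a,u\}$ nor $\{v,b\}$ belongs to $\mathcal L$. Any arc outside $W$ that is counted twice in $\Gamma$ is also counted twice in $\Gamma'$. Therefore

$$c^*(\Gamma)\le c^*(\Gamma')+(2C_2+4/\eta)\,w(W)\le C\,c(x),$$

where the last step uses the third assertion of Lemma 8. □

## 6 Concluding remarks

For metric costs, all the tight sets of a subtour solution can be imposed on a tour with the loss of a constant factor, whether or not the costs are symmetric. For laminar families, tightness is not needed, and the limits are inflow $4/3$ for the ATSP and cut value $3$ for the STSP.

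This has a consequence for branching. At the root of a branch-and-cut tree, take any laminar family whose values lie a fixed amount below the relevant threshold, and fix all its subtour constraints at equality. The resulting subproblem still contains a tour within a constant factor of the root bound, however many sets were fixed.

Three questions remain. The exact worst-case ratio of the compatible tour heuristic is not determined here for either problem. We do not know the true growth of $C(\varepsilon)$, and in particular whether $O(1/\varepsilon)$ is attainable. Finally, it would be interesting to find the corresponding thresholds when the tour may enter each set up to $k$ times.
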